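# Designed experiments for generalized regression driven by partial differential equations: dimension-free rates and efficient two-step Bayesian inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider generalized regression in which the regression function of an $s$-dimensional predictor solves a partial differential equation (PDE) of order $\alpha$, with an unknown parameter and unknown initial and boundary conditions. Known root-$n$ results for general nonlinear equations require smoothness that grows with $s$. We show that this requirement disappears when the predictor values can be chosen and replicated. For every smooth equation with a stably identified parameter, and solutions of non-integer Hölder smoothness $m>\alpha$, one nonadaptive randomized design gives the rate $n^{-\min(1/2,\,1-\alpha/m)}$. The constant is polynomial in $s$ and in the bounds defining the model. No sequential design improves this rate for a class of genuinely nonlinear equations with $m>\alpha+1$, while uniform random sampling can require exponentially many observations in $s$. We also find the exact minimax rate, over all designs, for every smooth interior integral functional of the regression function and its derivatives. Finally, when $m>2\alpha$, a two-step posterior for a linear combination of the parameters satisfies a Bernstein–von Mises theorem in every dimension, provided that the $L_1$ problem defining its variance has a positive value. Under an approximation condition, verified for the canonical second-order equations and for elliptic equations with a maximum principle, no design and estimator has a smaller local asymptotic minimax risk. None of the methods solves the PDE.

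**Keywords:** Partial differential equation, Generalized regression, Two-step method, Optimal design, Curse of dimensionality, Multilevel Monte Carlo, Bernstein–von Mises theorem.

## 1. Introduction

Let a response $Y$, observed at a point $t$ of $Q=[0,1]^s$, have a density $\exp\{y\xi-\psi(\xi)\}$ from a nondegenerate natural exponential family, with $\xi$ in an open interval. Suppose that its mean $f(t)$ satisfies
$$F(t,Jf(t),\theta)=0\quad (t\in Q),\qquad Jf=(D^rf:|r|\le\alpha), \tag{1.1}$$
where $F(t,z,\theta)$ is a known smooth real function and $\theta$ lies in a compact box $\Theta\subset\mathbb R^p$. By the chain rule, an equation for the natural parameter also has this form. No initial or boundary conditions are given, so $f$ is an infinite-dimensional nuisance parameter.

Two-step methods first smooth the data and then choose $\theta$ so that the fit nearly satisfies (1.1). They go back to Varah [22]. For ordinary differential equations, root-$n$ theory is due to Brunel [7] and Gugushvili and Klaassen [14], and the Bayesian version to Bhaumik and Ghosal [3]. Dattner and Klaassen [9] used replicated measurements in that setting. For PDEs, see Xun et al. [24] and the weak-form method of Messenger and Bortz [17].

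Bhaumik, Shi and Ghosal [4] proved Bernstein–von Mises theorems for generalized regression driven by (1.1). Their general solver-free method assumes $m>\max(\alpha+2s,\,2\alpha+s/2)$ derivatives and uses a tensor-product basis whose size is exponential in $s$. Their efficient method needs a numerical solver. Atchadé and Mukherjee [2] recently avoided undersmoothing by debiasing a neural network fit. Both papers use independent, identically distributed predictors and a global fit whose convergence rate deteriorates with $s$.

There are good reasons to expect this deterioration. The second step evaluates a nonlinear integral functional of derivatives. Under random sampling, the root-$n$ threshold for such functionals depends on the dimension (Bickel and Ritov [5], Birgé and Massart [6]). Moreover, choosing the predictors does not improve the global rate for estimating a Hölder function (Castro, Willett and Nowak [8]). One can instead spend all observations near a single point, as in gradient-free optimization [18, 1]. This estimates $Jf$ there at the dimension-free rate $n^{-(m-\alpha)/(2m)}$, which never reaches $n^{-1/2}$. Classical optimal design for PDE models [20] minimizes variances in a parametric model whose solutions can be computed.

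We show that a suitable design squares the single-point rate, until the parametric rate is reached. The solution is never estimated accurately on the whole domain. Instead, replicated finite-difference stencils of many widths are placed at random locations. The main results, all for non-integer $m>\alpha$, are as follows.

1. One design serves all smooth equations of order $\alpha$ with a stably identified parameter. It gives the rate $n^{-1/2}$ when $m>2\alpha$ and $n^{-(1-\alpha/m)}$ otherwise, with polynomial dependence on $s$ (Theorem 2.1).
2. For explicit classes of equations this rate is optimal among all sequential designs. The gain over uniform random sampling can be exponential in $s$ (Theorem 2.2).
3. The exact minimax rate of each smooth interior integral functional can be read from its Euler–Lagrange expression (Theorem 2.3).
4. When $m>2\alpha$, a vanishing fraction of stencil observations is enough for a Bernstein–von Mises theorem in any fixed dimension, provided that the limiting variance is positive. Under an approximation condition, this variance is optimal over all designs and estimators (Theorem 2.4).

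The telescoping over scales and the allocation of effort come from the multilevel Monte Carlo method of Heinrich [15] and Giles [12]. What is needed here is a locally observable difference between consecutive scales that is of second order, although each derivative estimate has a first-order error. The correction by an Euler–Lagrange expression is the usual one-step correction, used for PDEs in [2]. The efficiency bound is an infinite-dimensional form of Elfving's duality [10], and the one-parameter working model is borrowed from targeted likelihood [21].

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, and $\|\cdot\|_\infty$ for the supremum norm on $Q$. For random variables, $\|\cdot\|_2$ and $\|\cdot\|_4$ are moment norms. The standard deviation of a response with mean $\mu$ is $\sigma(\mu)$. We put $\dot F=\partial F/\partial\theta$ and $\nabla^\alpha f=(D^rf:|r|=\alpha)$. Positive constants $c,C$ may change from line to line.

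Section 2 describes the methods and states the results. Section 3 proves them, using lemmas from Section 4. Section 5 verifies the approximation condition in examples, and Section 6 discusses limitations.

## 2. Method Descriptions and Main Results

A *design* selects at most $n$ sites $t_i\in Q$, with repetitions allowed. Each site may depend on the earlier observations and on external randomization. Given the past and $t_i$, the response $Y_i$ follows the exponential family with mean $f(t_i)$. A design is *nonadaptive* if its sites do not depend on the responses.

Throughout, $m>\alpha$ is not an integer and $k=\lfloor m\rfloor$. For functions on $\mathbb R^s$, let
$$\|g\|_{C^m}=\max_{|r|\le k}\sup_t|D^rg(t)|\ \vee\ \max_{|r|=k}\sup_{t\ne t'}\frac{|D^rg(t)-D^rg(t')|}{|t-t'|_1^{m-k}}.$$
Let $\mathcal F=\{f:\|f-f_*\|_{C^m}<R\}$, where $f_*$ is smooth with bounded derivatives. We assume that the values on $Q$ of all $f\in\mathcal F$ lie in a compact subinterval $I$ of the space of means.

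Fix $\rho>0$ and a smooth $\mathbb R^q$-valued function $w$ supported in $[\rho,1-\rho]^s$. Put
$$\Psi(f,\eta)=\int w(t)F(t,Jf(t),\eta)\,dt .$$
The model $\mathcal S$ consists of the solutions $(f,\theta)\in\mathcal F\times\Theta$ of (1.1) that satisfy the following condition, for a fixed $c_0>0$.

**(A1)** $\|\Psi(f,\eta)\|\ge c_0\|\eta-\theta\|$ for all $\eta\in\Theta$.

Suppose that a given $f$ solves (1.1) for only one $\theta$, and that the components of $\dot F(\cdot,Jf,\theta)$ are linearly independent. Then suitable $w$ and $c_0$ exist. Indeed, $p$ test functions handle a neighborhood of $\theta$, and finitely many more handle its compact complement.

Given an estimate $\hat\Psi(\eta)$ of $\Psi(f,\eta)$, the second step is
$$\hat\theta\in\arg\min_{\eta\in\Theta}\|\hat\Psi(\eta)\|. \tag{2.1}$$
The first step must therefore estimate *local functionals*
$$T(f)=\int\Phi(t,Jf(t))\,dt, \tag{2.2}$$
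where $\Phi$ is smooth and vanishes for $t\notin[\rho,1-\rho]^s$. By smoothly truncating each $z_r$ outside its range over $\mathcal F$, we may assume that $F$, $\Phi$ and each of their derivatives are bounded for $t\in Q$ and $\theta\in\Theta$.

Let $h_j=2^{-j}$, and let $\hat f_j(t)$ denote the average of $\lceil h_j^{-2m}\rceil$ responses at $t$. All moments of $h_j^{-m}(\hat f_j(t)-f(t))$ are bounded, uniformly in $j$, $t$ and $f$. A prime denotes an independent copy.

Each method uses random variables $Z_j$, $j\ge j_0$, and a positive exponent $\gamma\ne m$. Their *multilevel average* is
$$\sum_{j\ge j_0:\ h_j\ge h}\frac1{N_j}\sum_{i=1}^{N_j}Z_{j,i},\qquad N_j=\lfloor(h_j/h)^{m+\gamma}\rfloor,\quad h=n^{-1/(m+\max(m,\gamma))}, \tag{2.3}$$
where the $Z_{j,i}$ are independent copies of $Z_j$. When a method uses a multiple of $n$ responses, we run it with $n$ divided by that multiple. If the quotient is below one, the estimate is zero.

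### 2.1. Finite-Difference Two-Step Method

Put $\ell=k+1$. For $0\le l\le\alpha$, let $A_l$ be the Taylor polynomial of degree $2\ell-1$ of $(\log x)^l$ at $x=1$. Let $S_i^h$ be the shift by $h$ in coordinate $i$, and define
$$D_j^r=\prod_{i=1}^s h_j^{-r_i}A_{r_i}(S_i^{h_j}),\qquad J_jg=(D_j^rg:|r|\le\alpha).$$
Since $A_0=1$, each $D_j^r$ involves at most $\alpha$ coordinates. We have $A_l(e^y)=y^l+O(y^{2\ell})$, so $2^lA_l(x)-A_l(x^2)$ is divisible by $(x-1)^{2\ell}$. Changing one factor at a time gives
$$D_{j+1}^r-D_j^r=h_j^{-|r|}\sum_{i:r_i>0}\delta_i^{2\ell}B_{r,i},\qquad \delta_i=S_i^{h_{j+1}}-1. \tag{2.4}$$
Here $B_{r,i}$ is a polynomial in at most $\alpha$ of the shifts by $h_{j+1}$. Its degree and coefficients are bounded in terms of $\alpha$ and $m$. The adjoint of $\delta_i$ is $\delta_i^*=S_i^{-h_{j+1}}-1$.

Draw $t$ uniformly from $Q$. With $G_r(u)=\Phi_{z_r}(u,J_j\hat f_j'(u))$, set
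$$\begin{aligned}Z_j={}&\Phi(t,J_{j+1}\hat f_{j+1}(t))-\Phi(t,J_j\hat f_j(t))-\sum_rG_r(t)\,(D^r_{j+1}\hat f_{j+1}-D^r_j\hat f_j)(t)\\&+\sum_r\sum_{i:r_i>0}h_j^{-|r|}\,(\delta_i^{*\ell}G_r)(t)\,(\delta_i^{\ell}B_{r,i}\hat f_j)(t).\end{aligned} \tag{2.5}$$
The last two terms together have mean zero. Their purpose is to cancel the first-order fluctuation of the first two.

Let $j_0$ be the least index with $h_{j_0}\le\rho/C$, for a large $C=C(\alpha,m)$. Then $Z_j=0$ unless $t\in[\rho/2,1-\rho/2]^s$, and in that case all required sites lie in $Q$. Let $\hat T$ be the average of $n$ copies of $\Phi(t,J_{j_0}\hat f_{j_0}(t))$, plus (2.3) with $\gamma=2(m-\alpha)$. The design is nonadaptive and depends only on $n,s,\alpha,m,\rho$. Write
$$\epsilon_n=n^{-\min(1/2,\ 1-\alpha/m)}.$$

**Theorem 2.1.** *Let $K\ge1$ bound $\|f_*\|_{C^m}+R$ and $1/\rho$.*

*(a) Suppose that $K$ bounds $\Phi$ and its partial derivatives up to order $k+2$. Then for all $n$ and $s$,*
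$$\sup_{f\in\mathcal F}\mathrm E(\hat T-T(f))^2\le(2sK)^C\epsilon_n^2 .$$
*Computing $\hat T$ takes at most $(2sK)^Cn$ arithmetic operations and evaluations of $\Phi$ and its first derivatives.*

*(b) Suppose that $K$ bounds $1/c_0$, the components of $wF$, and their partial derivatives up to order $k+2+p$. Apply the method to each component of $\Psi(f,\eta)$, with the same data for all $\eta$. Then (2.1) satisfies*
$$\sup_{(f,\theta)\in\mathcal S}\mathrm E\|\hat\theta-\theta\|^2\le(2sK)^C\epsilon_n^2.$$

*The constant $C$ depends only on $\alpha$, $m$, the exponential family and $I$, and in (b) also on $q$ and $\Theta$.*

No assumption is made on the type of the equation or on its well-posedness.

### 2.2. Optimality of the Rate and the Need for Design

In this subsection $p=q=1$, $\int w=1$ and $c_0=1$. For the equations considered, $\Psi(f,\eta)=\theta-\eta$, so (A1) always holds. Let $\mathcal R_n$ be the infimum of $\sup_{\mathcal S}\|\hat\theta-\theta\|_2$ over all designs and estimators. For $\omega\in\mathbb R^s$, write $\omega^{[\alpha]}=(\omega^r:|r|=\alpha)$.

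**Theorem 2.2.** *Let $s\ge2$.*

*(a) Consider $H(\nabla^\alpha f)=\theta$ with $H$ smooth. Suppose that $\nabla^\alpha f_*\equiv z_*$ on $Q$, and that $H(z_*)$ is interior to $\Theta$. Put $P(z,\omega)=\nabla H(z)\cdot\omega^{[\alpha]}$, and suppose that some real $\omega\ne0$ satisfies*
$$P(z_*,\omega)=0,\qquad\nabla_\omega P(z_*,\omega)\ne0,\qquad\nabla^2H(z_*)[\omega^{[\alpha]},\omega^{[\alpha]}]\ne0. \tag{2.6}$$
*If $m>\alpha+1$, then $\mathcal R_n\asymp\epsilon_n$.*

*(b) For each $\alpha\ge3$ there is a quadratic form $H$ such that, when $f_*$ is constant and $0$ is interior to $\Theta$, we have $\mathcal R_n\asymp\epsilon_n$ for every non-integer $m>\alpha$.*

*(c) Consider $\partial_1^2f+f^2=\theta$ with binary responses, $f_*=1/2$, $R=1/4$ and $\Theta=[0,1]$. If the $n\ge2$ sites are independent and uniform on $Q$, then every estimator satisfies*
$$\sup_{\mathcal S}\|\hat\theta-\theta\|_2\ge c\,\{s\log(sn)\}^{-m}\,n^{-4m/(s-1)},$$
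*where $c$ depends only on $m$.*

Condition (2.6) asks for a simple characteristic that is genuinely nonlinear in the sense of Lax [16]. An example is the forced nonlinear string $\partial_2^2f-\partial_1^2f-(\partial_1^2f)^2=\theta$. Its minimax rate is $n^{-1/2}$ for $m>4$ and $n^{-(1-2/m)}$ for $3<m<4$. Thus the threshold $2\alpha$ cannot be lowered in general.

In (c), take $w$ proportional to a product of cutoffs equal to one on $[1/(2s),1-1/(2s)]$. Then $K$ can be taken polynomial in $s$. For large $s$, accuracy $s^{-2m-1}$ therefore needs more than $e^s$ uniformly sampled observations, while polynomially many designed observations suffice.

### 2.3. Multilevel Two-Step Method and Exact Rates

From now on $s$ is fixed. The Euler–Lagrange expression of (2.2) is
$$\mathcal E(g)=\sum_{|r|\le\alpha}(-D)^r\{\Phi_{z_r}(\cdot,Jg)\}.$$
It is a polynomial in the derivatives of $g$ of order above $\alpha$. With $J^+g=(D^rg:|r|\le k)$, it therefore has a finite expansion
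$$\mathcal E(g)(t)=\sum_\nu e_\nu(t,J^+g(t))\prod_{k<|r|\le2\alpha}(D^rg(t))^{\nu_r}. \tag{2.7}$$
Let $U=\{(t,J^+f(t)):t\in\mathbb R^s,\ f\in\mathcal F\}$, which is open. Define
$$d(\nu)=\sum_r\nu_r(|r|-m),\qquad d=\max\{d(\nu):e_\nu\not\equiv0\text{ on }U\},$$
with $d=0$ if the set is empty. Every monomial in (2.7) satisfies $\sum_r\nu_r(|r|-\alpha)\le\alpha$. Hence $0\le d\le(2\alpha-m)_+<m$.

Take $N\in C_c^\infty(\mathbb R^s)$ such that $\sum_{\iota\in\mathbb Z^s}P(\iota)N(x-\iota)=P(x)$ for all polynomials $P$ of degree at most $k$. Such a function is obtained by gluing local Lagrange interpolants with a lattice partition of unity. For $j$ large enough, define on $[\rho/2,1-\rho/2]^s$
$$g_j(t)=\sum_\iota\hat f_j(h_j\iota)\,N(t/h_j-\iota). \tag{2.8}$$
Evaluating $g_j$ and its derivatives at one point requires only boundedly many sites. Only those sites are observed.

Fix a large $j_0$ and replace $g_{j_0}$ by $f_*$. Draw $(t,\tau)$ uniformly from $Q\times[0,1]$, and put $g_{j,\tau}=g_j+\tau(g_{j+1}-g_j)$. The following expressions are evaluated at $t$, and are zero if $t\notin[\rho,1-\rho]^s$.

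If $d>0$, let
$$Z_j=(g_{j+1}-g_j)\,\mathcal E(g_{j,\tau}),\qquad\gamma=m-d, \tag{2.9}$$
and estimate $T(f)$ by $T(f_*)$ plus (2.3).

If $d=0$, let
$$Z_j=(g_{j+1}-g_j)\{\mathcal E(g_{j,\tau})-\mathcal E(g_j)\}+(\hat f_j'-g_{j+1})\{\mathcal E(g_{j+1})-\mathcal E(g_j)\},\qquad\gamma=2m-k. \tag{2.10}$$
In this case, add to (2.3) the quantity $T(f_*)+n^{-1}\sum_i\mathcal E(f_*)(t_i)(Y_i-f_*(t_i))$, computed from $n$ uniform sites.

**Theorem 2.3.** *For every local functional (2.2) that is not constant on $\mathcal F$,*
$$\inf_{\text{designs}}\ \inf_{\hat T}\ \sup_{f\in\mathcal F}\|\hat T-T(f)\|_2\asymp n^{-(m-d)/(2m)}.$$
*The nonadaptive method above attains this rate. In particular, root-$n$ estimation is possible if and only if $\mathcal E$, restricted to $U$, involves no derivative of order greater than $m$.*

For example, a weighted Dirichlet energy has $d=(2-m)_+$. It is root-$n$ estimable for $m>2$ in every dimension.

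### 2.4. Efficient Two-Step Bayesian Method

For a scalar test function $\varphi$, the Euler–Lagrange expression of $\varphi F(\cdot,\cdot,\eta)$ is
$$\mathcal L^*_{g,\eta}\varphi=\sum_r(-D)^r\{\varphi F_{z_r}(\cdot,Jg,\eta)\}.$$
This is the adjoint of the linearized operator $\mathcal L_{g,\eta}$. We assume the following.

**(A2)** For $\eta\in\Theta$, $t\in Q$ and $(t,J^+g(t))\in U$, the coefficients of $\mathcal L^*_{g,\eta}$ at $t$ involve no derivative of $g$ of order greater than $m$.

Condition (A2) holds for every equation when $m>2\alpha$. It holds for every $m>\alpha$ if the nonlinear terms involve only derivatives of order at most $\alpha/2$. This covers the reaction–diffusion, viscous Burgers, viscous Hamilton–Jacobi and Korteweg–de Vries equations. Under (A2), $\mathcal L^*_{f,\eta}$ is defined for all $f\in\mathcal F$.

Let $(f_0,\theta_0)\in\mathcal S$, with $\theta_0$ interior to $\Theta$, and let the target be $\lambda=b^T\theta$ with $b\ne0$. Write $\sigma_0=\sigma(f_0)$, $\mathcal L_0=\mathcal L_{f_0,\theta_0}$ and $\dot F_0=\dot F(\cdot,Jf_0,\theta_0)$. Define
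$$\kappa=\inf\Big\{\int\sigma_0|\mathcal L_0^*\varphi|:\ \varphi\in C_c^\infty((0,1)^s),\ \int\varphi\dot F_0=b\Big\}. \tag{2.11}$$

Let $V_n$ be increasing finite-dimensional spaces of smooth functions supported in $[1/\log n,1-1/\log n]^s$, whose union is dense in $C_c^\infty((0,1)^s)$ for the $C^\alpha$ norm. The experiment has three parts.

*Pilot.* Compute $\tilde\theta$ by (2.1) and the method (2.10), using at most $n/\log n$ responses. Then choose a new $j_0$ with $h_{j_0}\asymp n^{-1/(4m+2s)}$. Observe the whole lattice at this level, which takes $O(\sqrt n)$ responses, and let $\tilde f$ be the fit (2.8). Let $\tilde\varphi$ solve the convex problem
$$\tilde\kappa=\min\Big\{\int\sigma(\tilde f)|\mathcal L^*_{\tilde f,\tilde\theta}\varphi|:\ \varphi\in V_n,\ \|\varphi\|_{C^\alpha}\le\log n,\ \int\varphi\dot F(\cdot,J\tilde f,\tilde\theta)=b\Big\}.$$
Put $\tilde T(f)=\int\tilde\varphi F(\cdot,Jf,\tilde\theta)$ and $\tilde{\mathcal E}=\mathcal L^*_{\tilde f,\tilde\theta}\tilde\varphi$.

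*Stencils.* Let $\hat\Gamma$ be the multilevel average (2.3) of the variables (2.10) for $\tilde T$, starting from $g_{j_0}=\tilde f$. No rescaling of $n$ is needed, since this uses $o(n)$ responses.

*Main sample.* Draw the remaining $n_1$ sites independently from the density $\sigma(\tilde f)|\tilde{\mathcal E}|/\tilde\kappa$.

Put $\zeta=\operatorname{sign}(\tilde{\mathcal E})/\sigma(\tilde f)$ and $\tilde\xi=(\psi')^{-1}(\tilde f)$. For the main sample, use the working model with natural parameter $\tilde\xi+\beta\zeta$. Give $\beta$ a continuous positive prior density on a fixed, sufficiently small interval $[-\beta_0,\beta_0]$. The posterior of $\beta$ induces a distribution $\Pi(\cdot\mid\mathbb D_n)$ for $\lambda$, given all the data $\mathbb D_n$, through
$$\lambda=b^T\tilde\theta-\tilde T(\tilde f)-\hat\Gamma-\tilde\kappa M(\beta),\qquad M(\beta)=\frac1{n_1}\sum_i\zeta(t_i)\{\psi'(\tilde\xi(t_i)+\beta\zeta(t_i))-\tilde f(t_i)\}.$$
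Let $\hat\lambda$ be the same expression with $M(\beta)$ replaced by $\hat M=n_1^{-1}\sum_i\zeta(t_i)(Y_i-\tilde f(t_i))$. If a step is undefined, the output is arbitrary. The proof shows that this event has probability tending to zero.

The lower bound needs exact solutions in the least favorable direction. Call $(\eta,v)$ *admissible* if $\eta\in\mathbb R^p$, $|v|\le\sigma_0$ almost everywhere on $Q$, and
$$\int v\,\mathcal L_0^*\varphi+\eta^T\!\int\varphi\dot F_0=0\quad\text{for all }\varphi\in C_c^\infty((0,1)^s). \tag{2.12}$$
Thus $v$ is a bounded weak solution of the linearized equation.

**(A3)** For every admissible $(\eta,v)$ and every $\varepsilon>0$, there is a curve $(f_\tau,\theta_\tau)\in\mathcal F\times\Theta$ of solutions through $(f_0,\theta_0)$, continuously differentiable in $C(Q)\times\mathbb R^p$, such that $\partial_\tau\theta_\tau=\eta$ and $|\partial_\tau f_\tau|\le(1+\varepsilon)\sigma_0$ at $\tau=0$.

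Let $\mathcal S_n(A)$ be the set of solutions $(f,\theta)\in\mathcal F\times\Theta$ with $\|f-f_0\|_\infty+\|\theta-\theta_0\|\le A/\sqrt n$.

**Theorem 2.4.** *Let $(f_0,\theta_0)\in\mathcal S$ with $\theta_0$ interior to $\Theta$. Assume (A2) and $\kappa>0$.*

*(a) For any fixed $A$, under any sequence $(f_n,\theta_n)\in\mathcal S_n(A)$,*
$$\sqrt n(\hat\lambda-b^T\theta_n)\rightsquigarrow N(0,\kappa^2),\qquad\big\|\Pi(\sqrt n(\lambda-\hat\lambda)\in\cdot\mid\mathbb D_n)-N(0,\kappa^2)\big\|_{TV}\overset P\to0 .$$
*Hence equal-tailed credible intervals have asymptotically correct coverage.*

*(b) If (A3) also holds, then*
$$\lim_{A\to\infty}\liminf_{n\to\infty}\ \inf_{\text{designs}}\ \inf_{\bar\lambda}\ \sup_{\mathcal S_n(A)}\mathrm E\min\{n(\bar\lambda-b^T\theta)^2,A^3\}=\kappa^2 ,$$
*and the procedure above attains this value.*

## 3. Proofs of the Main Results

**Proof of Theorem 2.1.** Write $\Lambda$ for any quantity bounded by $(2sK)^C$. By Lemma 4.2,
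$$T(f)=\mathrm E\,\Phi(t,J_{j_0}\hat f_{j_0}(t))+\sum_{j\ge j_0}\mathrm EZ_j,\qquad\|Z_j\|_2\le\Lambda h_j^{2(m-\alpha)}.$$
There are at most $(s+1)^\alpha$ indices $r$. Hence one copy of $Z_j$ uses at most $\Lambda$ sites, and at most $\Lambda h_j^{-2m}$ responses and operations. The base variable is bounded by $K$ and costs at most $\Lambda$, because $h_{j_0}\asymp\rho$. Since $m\ne2\alpha$, Lemma 4.1 gives mean squared error $\Lambda\epsilon_n^2$ at cost $\Lambda n$. Rescaling $n$ changes only $\Lambda$. If the rescaled $n$ is below one, use $|T|\le K$. This proves (a).

The estimator is linear in $\Phi$. Thus $\partial_\eta^a\hat\Psi(\eta)$ is the estimator of $\partial_\eta^a\Psi(f,\eta)$. By Sobolev's inequality on $\Theta$ and part (a),
$$\mathrm E\sup_\eta\|\hat\Psi(\eta)-\Psi(f,\eta)\|^2\le C\sum_{|a|\le p}\int_\Theta\mathrm E\|\partial_\eta^a(\hat\Psi-\Psi)\|^2d\eta\le\Lambda\epsilon_n^2. \tag{3.1}$$
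Since $\Psi(f,\theta)=0$, (A1) and (2.1) give $c_0\|\hat\theta-\theta\|\le2\sup_\eta\|\hat\Psi-\Psi\|$. This proves (b). $\square$

**Proof of Theorem 2.2.** The upper bounds follow from Theorem 2.1.

In (a), and for the form $H$ chosen below in (b), there is a $z$ arbitrarily close to $z_*$ with $\nabla H(z)\ne0$. Take two solutions that are polynomials on $Q$, with $\nabla^\alpha f$ equal to $z$ and to $z+n^{-1/2}\nabla H(z)$. Lemma 4.4 gives $\mathcal R_n\ge cn^{-1/2}$. It remains to obtain the bound $cn^{-(1-\alpha/m)}$. Put $h=n^{-1/(2m)}$.

(a) Apply Lemma 4.5 with $a=c_1h^{m-\alpha}$. This is allowed for large $n$, since $a/h\to0$. Let $\chi$ be a smooth cutoff equal to one near $Q$ and supported in $(-1,2)^s$. Set
$$g=f_*+\chi\sum_{|r|=\alpha}(\bar z-z_*)_r\,t^r/r!,\qquad f=g+\chi v.$$
The bounds $|D^rv|\le Cc_1h^{m-|r|}$, $|r|\le k+1$, imply $\|\chi v\|_{C^m}\le Cc_1$. Hence $f,g\in\mathcal F$ for small $c_1$ and large $n$. They solve the equation on $Q$ with parameters $H(z_*)$ and $H(\bar z)$, which differ by at least $ca^2$. Also $\|f-g\|_\infty\le Cn^{-1/2}$. Lemma 4.4 gives $\mathcal R_n\ge ch^{2(m-\alpha)}$.

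(b) Let $\omega_1,\dots,\omega_4$ be $(1,0)$, $(0,1)$, $(1,1)$, $(1,-1)$, padded with zeros. They are pairwise nonparallel, so the $\omega_l^{[\alpha]}$ are linearly independent when $\alpha\ge3$. Choose linear forms $P_l$ with $P_l(\omega_{l'}^{[\alpha]})=\mathbf 1\{l=l'\}$. Put
$$H=P_1^2+P_2^2-P_3P_4,\qquad V(x)=\sum_{l=1}^4\cos(\omega_l\cdot x-\alpha\pi/2).$$
Then
$$H(\nabla^\alpha V)=\cos^2x_1+\cos^2x_2-\cos(x_1+x_2)\cos(x_1-x_2)=1.$$
For small $c_1$, the function $f_*+c_1h^mV(\cdot/h)$ is in $\mathcal F$ and solves the equation with $\theta=c_1^2h^{2(m-\alpha)}$. Compare it with $f_*$, for which $\theta=0$, using Lemma 4.4.

(c) Let $u_a$ solve $u''+u^2=1/4$ with $u(0)=1/2+a$ and $u'(0)=0$. The equilibrium $1/2$ is a nondegenerate center. For small $a$, therefore, $u_a$ is periodic with period $\pi_a\to2\pi$, each derivative of $u_a-1/2$ is $O(a)$, and $(u_a-1/2)/a\to\cos$ uniformly on bounded intervals.

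Let $\mu_a$ be the mean of $u_a$ over a period. The mean of $u_a^2$ is $1/4$, so $1/4-\mu_a^2\asymp a^2$. The constant $\mu_a$ solves the PDE with $\theta=\mu_a^2$.

We now construct random solutions with $\theta=1/4$. Define $h$ by $n^2(4h)^{s-1}=1/4$. Take $\chi\in C_c^\infty(-1,1)$ with $\sum_{i\in\mathbb Z}\chi(x-i)^2=1$. For independent standard normal variables $X_\iota$, put
$$W(t)=\sum_{\iota\in\{0,\dots,\lceil1/h\rceil\}^{s-1}}X_\iota\prod_{i=2}^s\chi(t_i/h-\iota_i),\qquad f(t)=u_a\big(t_1+\pi_a\mathcal N(W(t))\big),$$
where $\mathcal N$ is the standard normal distribution function. Each realization solves the PDE with $\theta=1/4$. For $t\in Q$, the phase $\mathcal N(W(t))$ is uniform, so $\mathrm Ef(t)=\mu_a$.

For $|r|\le k+2$, the variance of $h^{|r|}D^rW(t)$ is at most $C(m)$, because undifferentiated coordinates contribute factors at most one. Consider this Gaussian process indexed by $t$ and by $|r|\le k+1$. It vanishes outside a bounded box in $(t_2,\dots,t_s)$, and for fixed $r$ its canonical metric is at most $C|t-t'|_1/h$. Its $\varepsilon$-covering numbers are thus at most $(s+1)^{k+1}(1+Cs/(h\varepsilon))^s$.

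Dudley's entropy bound [23, Section 8.1] and Markov's inequality show that, with probability at least $7/8$, the process is bounded by $A=C\{s\log(sn)\}^{1/2}$. On this event, the chain rule and interpolation give $\|f-1/2\|_{C^m}\le Ca(A/h)^m$. So $f\in\mathcal F$ if $a=c(h/A)^m$.

With probability at least $1-n^2(4h)^{s-1}/2=7/8$, every two sites differ by at least $2h$ in some coordinate $i\ge2$. Their phases then depend on disjoint sets of the $X_\iota$. Given such sites, the responses under the mixture over $f$ are independent Bernoulli$(\mu_a)$ variables.

After conditioning the mixture on $f\in\mathcal F$, its total variation distance from the law under the constant $\mu_a$ is at most $1/4$. Testing between these two laws gives risk at least $ca^2$. Since $h\ge n^{-2/(s-1)}/16$, the claim follows. $\square$

**Proof of Theorem 2.3.** *Upper bound.* The law of $Z_j$ is unchanged if we imagine that the whole finite lattice has been observed. We may therefore treat the $g_j$ as smooth random functions independent of $(t,\tau)$. For each realization, integration by parts gives
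$$T(g_{j+1})-T(g_j)=\int_0^1\!\!\int\mathcal E(g_{j,\tau})(g_{j+1}-g_j)\,dt\,d\tau. \tag{3.2}$$
By Lemma 4.3(a), the functions $g_{j,\tau}$ are $(B,h_j)$-close to $f$ at $t$, where $B$ has bounded moments of all orders. This includes the level $j_0$, since $h_{j_0}$ is fixed. As $\Phi$ is Lipschitz, $\mathrm ET(g_j)\to T(f)$. Each $Z_j$ costs $O(h_j^{-2m})$ responses.

If $d>0$, then (3.2) gives $\sum_j\mathrm EZ_j=T(f)-T(f_*)$, and Lemma 4.3(b) gives $\|Z_j\|_2\le Ch_j^{m-d}$. Apply Lemma 4.1.

If $d=0$, define $T^+(g)=T(g)+\int\mathcal E(g)(f-g)$. By (3.2) and the independence and unbiasedness of $\hat f_j'$,
$$\mathrm EZ_j=\mathrm ET^+(g_{j+1})-\mathrm ET^+(g_j).$$
Lemma 4.3 shows that $\mathrm ET^+(g_j)\to T(f)$. It also shows that each product in (2.10) has one factor of order $h_j^m$ and one of order $h_j^{m-k}$, in the norm $\|\cdot\|_4$. Therefore
$$\sum_{j\ge j_0}\mathrm EZ_j=T(f)-T^+(g_{j_0}),\qquad\|Z_j\|_2\le Ch_j^{2m-k}. \tag{3.3}$$
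Since $2m-k>m$, Lemma 4.1 gives error $O(n^{-1/2})$. The uniform sample estimates $T^+(f_*)$ without bias and with variance $O(1/n)$.

*Lower bound.* If every $e_\nu$ vanished on $U$, then $T$ would be constant on the smooth members of the convex set $\mathcal F$, and hence on $\mathcal F$. So the maximum defining $d$ is attained. By mollification, there are a smooth $\bar f\in\mathcal F$ with bounded derivatives and a point $t_0$ such that
$$\mathcal E^\sharp(t,y)=\sum_{d(\nu)=d}e_\nu(t,J^+\bar f(t))\,y^\nu,\qquad y=(y_r:k<|r|\le2\alpha),$$
is a nonzero polynomial at $t=t_0$.

Choose an arbitrarily small $y$ with $\mathcal E^\sharp(t_0,y)\ne0$, say positive. Choose a small smooth $\mathbb Z^s$-periodic function $u$ with $D^ru(0)=y_r$. Let $\chi\ge0$ be a nonzero bump near $t_0$, and let $v\ge0$ be a nonzero smooth periodic function supported near $\mathbb Z^s$. By first shrinking their supports and then scaling down $v$, we can ensure that
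$$\mathcal E^\sharp\big(t,(D^ru(x)+\tau\chi(t)D^rv(x))_r\big)\ge c$$
whenever $\chi(t)v(x)\neq0$ and $0\le\tau\le1$. Put
$$f^\tau(t)=\bar f(t)+h^mu(t/h)+\tau h^m\chi(t)v(t/h).$$
If $u$ and $v$ are small enough, these functions lie in $\mathcal F$ for all $h\le1$.

The terms of (2.7) that vanish on $U$ make no contribution to $\mathcal E(f^\tau)$. Those with $d(\nu)<d$ are $o(h^{-d})$, and $J^+f^\tau\to J^+\bar f$ uniformly. So for small $h$ we have $\mathcal E(f^\tau)\ge ch^{-d}/2$ wherever $f^1\ne f^0$. As in (3.2),
$$T(f^1)-T(f^0)\ge ch^{m-d}\int\chi(t)v(t/h)\,dt\ge c'h^{m-d}.$$
Since $\|f^1-f^0\|_\infty\le Ch^m$, Lemma 4.4 with $h=n^{-1/(2m)}$ completes the proof. $\square$

**Proof of Theorem 2.4.** (a) Below, $\delta>0$ denotes a small constant.

*The pilot.* By interpolation, $\|f_n-f_0\|_{C^k(Q)}=O(n^{-\delta})$. Hence (A1) holds for $(f_n,\theta_n)$ with $c_0/2$ for large $n$: use convergence of $\partial_\eta\Psi$ near $\theta_0$, and convergence of $\Psi$ elsewhere. By (A2), the upper bound of Theorem 2.3 applies with $d=0$ to $wF$ and its $\eta$-derivatives, uniformly on $\Theta$. The argument of (3.1) gives
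$$\tilde\theta-\theta_n=O_P\big(\sqrt{(\log n)/n}\big).$$

The pilot lattice has polynomially many sites, and the standardized errors have bounded moments of all orders. So $\tilde f$ is $(B,h_{j_0})$-close to $f_n$ throughout its domain, with $B=O_P(n^\varepsilon)$ for every $\varepsilon>0$. In particular, $J^+\tilde f-J^+f_0=O_P(n^{-\delta})$ uniformly.

Apply Lemma 4.3(b) to each coefficient of $\mathcal L^*$. It follows that the objective and the constraint defining $\tilde\kappa$ differ from those in (2.11) by $O_P(n^{-\delta})\|\varphi\|_{C^\alpha}$, uniformly over $\varphi\in V_n$.

By (A1), the components of $\dot F_0$ are linearly independent. Fix $\varphi_1,\dots,\varphi_p\in\bigcup V_n$ such that the vectors $\int\varphi_l\dot F_0$ form a basis. Suppose that $\varphi\in V_n$ has norm at most $\log n$ and satisfies one of the two linear constraints. Adding a combination of the $\varphi_l$ with coefficients $o_P(1)$ makes it satisfy the other, and changes the objective by $o_P(1)$.

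Apply this first to a fixed near-minimizer of (2.11) in $\bigcup V_n$, which exists by density, and then to $\tilde\varphi$. We find that the empirical problem is feasible with probability tending to one, and that $\tilde\kappa\to\kappa$ in probability.

Since $(f_n,\theta_n)$ solves (1.1), the mean value theorem and the constraint on $\tilde\varphi$ give
$$\tilde T(f_n)=\{b+O_P(n^{-\delta}\log n)\}^T(\tilde\theta-\theta_n)=b^T(\tilde\theta-\theta_n)+o_P(n^{-1/2}). \tag{3.4}$$

*The stencils.* Conditionally on the pilot, (3.3) holds for $\tilde T$ with $C$ replaced by $CB^C\log n$. By Lemma 4.1, $\hat\Gamma$ uses $O(nh_{j_0}^{m-k})=o(n)$ responses and has conditional mean squared error $O_P(n^{-1-\delta})$. Thus $n_1/n\to1$ and
$$\hat\Gamma=\tilde T(f_n)-\tilde T(\tilde f)-\int\tilde{\mathcal E}(f_n-\tilde f)+o_P(n^{-1/2}). \tag{3.5}$$

*The main sample.* By the choice of the design density, the integral in (3.5) equals $\tilde\kappa\,\mathrm E(\hat M\mid\text{pilot})$. Combining (3.4) and (3.5),
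$$\hat\lambda-b^T\theta_n=-\tilde\kappa\{\hat M-\mathrm E(\hat M\mid\text{pilot})\}+o_P(n^{-1/2}).$$
Given the pilot, the summands of $\hat M$ are independent and identically distributed. Their variance is $1+o_P(1)$, and their third absolute moments are bounded with probability tending to one. The Berry–Esseen theorem gives the first assertion.

*The posterior.* With probability tending to one, $M(0)=0$, $M'(0)=1$, and $c\le M'\le C$ and $|M''|\le C$ on $[-\beta_0,\beta_0]$. Also $\hat M=o_P(1)$. The derivative of the working log-likelihood is $n_1(\hat M-M(\beta))$.

Change variables to $x=\sqrt{n_1}(M(\beta)-\hat M)$, and let $\pi$ be the prior density. On its range, the posterior density of $x$ is proportional to
$$\frac{\pi(\beta(x))}{M'(\beta(x))}\exp\Big\{-\int_0^x\frac{y\,dy}{M'(\beta(y))}\Big\}.$$
This is bounded by $Ce^{-cx^2}$. It converges in probability, locally uniformly, to $\pi(0)e^{-x^2/2}$. So the posterior of $x$ tends to $N(0,1)$ in total variation. Finally, $\lambda-\hat\lambda=-\tilde\kappa x/\sqrt{n_1}$.

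(b) Part (a) holds along every sequence in $\mathcal S_n(A)$, and the loss is bounded and continuous. This gives the upper bound $\kappa^2$.

By Lemma 4.6, there is an admissible pair with $b^T\eta=\kappa$. Take the curve given by (A3). For $|\tau|\le cA/\sqrt n$ it lies in $\mathcal S_n(A)$, with $c$ independent of $A$. Project $\bar\lambda$ onto the range of $b^T\theta_\tau$. For large $A$, the resulting normalized squared error is at most the truncated loss of $\bar\lambda$.

For any design, the score for $\tau$ is the sum of the martingale differences
$$(Y_i-f_\tau(t_i))\,\partial_\tau f_\tau(t_i)/\sigma^2(f_\tau(t_i)).$$
Hence the Fisher information is at most $n\{(1+\varepsilon)^2+o(1)\}$. Put a squared-cosine prior on $|\tau|\le cA/\sqrt n$. Its Fisher information is $\pi^2n/(cA)^2$.

The van Trees inequality [13] bounds the Bayes risk from below by the squared prior mean of $\partial_\tau b^T\theta_\tau$, divided by the sum of the mean experimental information and the prior information. Thus $n$ times the Bayes risk is at least
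$$\frac{\kappa^2+o(1)}{(1+\varepsilon)^2+\pi^2/(cA)^2+o(1)}.$$
Let $n\to\infty$, then $A\to\infty$, and then $\varepsilon\to0$. $\square$

## 4. Auxiliary Lemmas

The first lemma is the standard multilevel calculation.

**Lemma 4.1.** *Suppose that $\|Z_j\|_2\le Ah_j^\gamma$, and that one copy of $Z_j$ costs at most $A'h_j^{-2m}$. Regard (2.3) as an estimator of $\sum_{j\ge j_0}\mathrm EZ_j$. There is $C=C(m,\gamma)$ with the following properties.*

*If $\gamma<m$, the cost is at most $CA'n$, and the mean squared error is at most $CA^2n^{-\gamma/m}$.*

*If $\gamma>m$, the cost is at most $CA'nh_{j_0}^{\gamma-m}$, and the mean squared error is at most $CA^2\{h_{j_0}^{\gamma-m}/n+n^{-2\gamma/(m+\gamma)}\}$.*

*Proof.* Let $\Sigma$ be the sum of $h_j^{\gamma-m}$ over the levels used. The cost is at most $A'h^{-m-\gamma}\Sigma$, the variance is at most $2A^2h^{m+\gamma}\Sigma$, and the bias is at most $CAh^\gamma$. We have $\Sigma\le Ch^{\gamma-m}$ if $\gamma<m$, and $\Sigma\le Ch_{j_0}^{\gamma-m}$ if $\gamma>m$. Substitute the value of $h$. $\square$

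The next lemma gives the cancellation behind Theorem 2.1.

**Lemma 4.2.** *Under the conditions of Theorem 2.1(a), let $T_j=\mathrm E\,\Phi(t,J_j\hat f_j(t))$. Then $T_j\to T(f)$, and the variables (2.5) satisfy*
$$\mathrm EZ_j=T_{j+1}-T_j,\qquad\|Z_j\|_2\le(2sK)^Ch_j^{2(m-\alpha)}.$$

*Proof.* Again let $\Lambda$ denote a quantity bounded by $(2sK)^C$. The operator $D_j^r$ agrees with $D^r$ on polynomials of degree at most $k$. Taylor expansion in its at most $\alpha$ active coordinates gives, at every point $u$ used,
$$\|D_j^r\hat f_j(u)-D^rf(u)\|_4\le CKh_j^{m-|r|}. \tag{4.1}$$
Hence $T_j\to T(f)$.

Put $\bar G_r(u)=\mathrm EG_r(u)$. This function vanishes off $[\rho,1-\rho]^s$. Since $\hat f_j'$ is independent of the unbiased estimates $\hat f_j$ and $\hat f_{j+1}$, the last two terms of (2.5) have total expectation
$$-\sum_r\int\bar G_r\,(D_{j+1}^r-D_j^r)f+\sum_r\sum_{i:r_i>0}h_j^{-|r|}\int(\delta_i^{*\ell}\bar G_r)(\delta_i^\ell B_{r,i}f).$$
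Both integrands are supported in $Q$. By translation invariance of Lebesgue measure and (2.4), the expression is zero.

Let $\Delta=J_{j+1}\hat f_{j+1}(t)-J_j\hat f_j(t)$. The first line of (2.5) equals
$$\int_0^1\big\{\nabla_z\Phi(t,J_j\hat f_j(t)+\tau\Delta)-\nabla_z\Phi(t,J_j\hat f_j'(t))\big\}\cdot\Delta\,d\tau .$$
By (4.1) and the Cauchy–Schwarz inequality, its norm $\|\cdot\|_2$ is at most $\Lambda h_j^{2(m-\alpha)}$.

For the second line, put $G_r^0(u)=\Phi_{z_r}(u,Jf(u))$. By (4.1), $\|G_r(u)-G_r^0(u)\|_4\le\Lambda h_j^{m-\alpha}$. On each coordinate line, the chain rule bounds the $C^{m-\alpha}$ norm of $G_r^0$ by $\Lambda$. Since $\delta_i^\ell$ and $\delta_i^{*\ell}$ annihilate polynomials of degree at most $k$,
$$\|\delta_i^{*\ell}G_r(t)\|_4\le\Lambda h_j^{m-\alpha},\qquad\|\delta_i^\ell B_{r,i}\hat f_j(t)\|_4\le\Lambda h_j^m .$$
Multiplying by $h_j^{-|r|}\le h_j^{-\alpha}$ and summing completes the proof. $\square$

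Let $P_t$ be the Taylor polynomial of $f$ of degree $k$ at $t$. For $B\ge1$ and $h\le1$, say that $g$ is *$(B,h)$-close to $f$ at $t$* if
$$|D^r(g-P_t)(t)|\le Bh^{m-|r|}\qquad\text{for }|r|\le\max(k,2\alpha).$$

**Lemma 4.3.** *The following statements hold uniformly in $f\in\mathcal F$ and $t$.*

*(a) The fit (2.8) is $(B,h_j)$-close to $f$ at $t$, with $B=C+C\max h_j^{-m}|\hat f_j-f|$. The maximum is over the boundedly many sites used at $t$.*

*(b) If $g$ is $(B,h)$-close to $f$ at $t$, then*
$$|\mathcal E(g)(t)-e_0(t,J^+f(t))|\le\begin{cases}CB^Ch^{-d},&d>0,\\ CB^Ch^{m-k},&d=0.\end{cases}$$
*Under (A2), the second bound also holds for each coefficient of $\mathcal L^*_{g,\eta}$, uniformly in $\eta\in\Theta$.*

*Proof.* (a) By polynomial reproduction,
$$D^r(g_j-P_t)(t)=h_j^{-|r|}\sum_\iota(\hat f_j-P_t)(h_j\iota)\,(D^rN)(t/h_j-\iota).$$
At the sites involved, $|f-P_t|\le Ch_j^m$.

(b) The $e_\nu$ and their derivatives have polynomial growth, and $\|J^+g(t)-J^+f(t)\|\le CBh^{m-k}$. So the term $\nu=0$ of (2.7) differs from $e_0(t,J^+f(t))$ by at most $CB^Ch^{m-k}$. The monomial indexed by $\nu\ne0$ is at most $B^Ch^{-d(\nu)}$. This handles the terms with $e_\nu\not\equiv0$ on $U$, and there are no such terms with $\nu\neq0$ when $d=0$.

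If $e_\nu\equiv0$ on $U$, all its derivatives in the second argument vanish at $(t,J^+f(t))$. Taylor's theorem then gives $|e_\nu(t,J^+g(t))|\le C_lB^{C_l}h^{l(m-k)}$ for any fixed $l$. Choose $l$ with $(l-1)(m-k)\ge d(\nu)$.

The coefficients of $\mathcal L^*_{g,\eta}$ have the form (2.7), so the same proof applies to them. $\square$

**Lemma 4.4.** *Suppose that $f,g\in\mathcal F$ satisfy $\|f-g\|_\infty\le An^{-1/2}$, and that a real target takes values differing by $\Delta$ at $f$ and $g$. For every design and estimator, the root mean squared error is at least $c(A)\Delta$ at one of the two functions.*

*Proof.* The Kullback–Leibler divergence between responses with means $\mu,\mu'\in I$ is at most $C(\mu-\mu')^2$. The rule selecting the sites is the same under $f$ and $g$. By the chain rule, the divergence between the two experiments is at most $CA^2$. So every test has an error probability of at least $e^{-CA^2}/4$ [19, Theorem 2.2]. Apply this to the test that selects the target value nearer to the estimate. $\square$

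The following construction uses simple waves, which are classical for hyperbolic conservation laws [16].

**Lemma 4.5.** *Assume (2.6). If $h\le1$ and $a/h>0$ is sufficiently small, there are a constant vector $\bar z=z_*+O(a^2)$ and a smooth function $v$ on $\mathbb R\times[-1,2]^{s-1}$ such that*
$$H(\bar z+\nabla^\alpha v)\equiv H(z_*),\qquad|H(\bar z)-H(z_*)|\ge ca^2,\qquad|D^rv|\le C_r\,ah^{\alpha-|r|}\ \text{ for all }r.$$

*Proof.* Relabel the coordinates so that $\omega_1\ne0$. By the implicit function theorem and homogeneity, there is a smooth $\omega(z)$ near $z_*$ with $P(z,\omega(z))=0$ and $\omega_1(z)=1$, and with $\omega(z_*)$ proportional to $\omega$.

Let $z(u)$ solve $z'=\omega(z)^{[\alpha]}$ with $z(0)=z_*$, and abbreviate $\omega(z(u))$ to $\omega(u)$. Then $H(z(u))$ is constant. Differentiating twice gives
$$\nabla H(z_*)\cdot z''(0)=-\nabla^2H(z_*)[z'(0),z'(0)]\ne0. \tag{4.2}$$

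Define $y(t)$ implicitly by
$$t_1=hy-\sum_{i\ge2}\omega_i(a\sin y)\,t_i. \tag{4.3}$$
The derivative of the right side in $y$ is $h(1+O(a/h))$. So $y$ is well defined and smooth, and it increases by $2\pi$ when $t_1$ increases by $2\pi h$. After division by $h$, the defining function has bounded derivatives of each positive order in $y$ and $x=t/h$. Hence $|D^ry|\le C_rh^{-|r|}$ for $|r|\ge1$.

Put $W=z(a\sin y)$. By (4.3), $\nabla y$ is parallel to $\omega(a\sin y)$. Thus $\partial_iW_r$ equals $\omega_i\omega^r$ times a scalar function that does not depend on $i$ or $r$. These are the compatibility conditions under which $W$ is the array of $\alpha$th derivatives of a function. In particular, with $r^0=(\alpha,0,\dots,0)$,
$$D^rW_{r^0}=\partial_1^\alpha W_r\qquad(|r|=\alpha). \tag{4.4}$$

Changing variables from $t_1$ to $y$, the mean of $W$ over a period in $t_1$ is
$$\frac1{2\pi h}\int_0^{2\pi}z(a\sin y)\Big\{h-a\cos y\sum_{i\ge2}\omega_i'(a\sin y)t_i\Big\}dy=\frac1{2\pi}\int_0^{2\pi}z(a\sin y)\,dy=:\bar z .$$
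The term containing $\cos y$ drops out because it is the derivative of a periodic function. So the mean does not depend on $t_2,\dots,t_s$. We have $\bar z=z_*+a^2z''(0)/4+O(a^3)$, and (4.2) gives $|H(\bar z)-H(z_*)|\ge ca^2$.

Let $v=\partial_1^{-\alpha}(W-\bar z)_{r^0}$, where $\partial_1^{-1}$ denotes the periodic primitive with mean zero. Each primitive gains a factor $O(h)$, which gives the derivative bounds. For $|r|=\alpha$, the function $D^rv-(W-\bar z)_r$ is periodic in $t_1$ with mean zero. By (4.4) it is annihilated by $\partial_1^\alpha$, so it vanishes. Therefore $\bar z+\nabla^\alpha v=W$, and $H(W)\equiv H(z_*)$. $\square$

**Lemma 4.6.** *In the setting of Section 2.4, $\kappa=\max\{b^T\eta:(\eta,v)\text{ admissible}\}$.*

*Proof.* By (2.12), every admissible pair has $b^T\eta\le\kappa$.

Let $\kappa(x)$ be the value of (2.11) with $b$ replaced by $x$. The components of $\dot F_0$ are linearly independent, so $\kappa(\cdot)$ is a finite seminorm on $\mathbb R^p$. Choose $\eta$ with $\eta^Tb=\kappa$ and $|\eta^Tx|\le\kappa(x)$ for all $x$.

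The map $\sigma_0\mathcal L_0^*\varphi\mapsto-\eta^T\int\varphi\dot F_0$ is then well defined, and has norm at most one on a subspace of $L_1(Q)$. By the Hahn–Banach theorem, it is represented by a function $u$ with $|u|\le1$. The pair $(\eta,\sigma_0u)$ is admissible. $\square$

## 5. Examples

We verify the conditions for efficiency for the three canonical equations considered in [4], and for a class of nonlinear elliptic equations.

**Proposition 5.1.** *In the setting of Section 2.4, suppose that $f_0$ is a smooth solution on a neighborhood of $Q$. Then (A3) holds and $\kappa>0$ in each of the following cases. The equation may be written for either the mean or the natural parameter.*

*(i) We have $s=2$, and the equation is $\partial_2^lf=\theta\,\partial_1^2f$ with $l\in\{1,2\}$ and $\theta_0\ne0$.*

*(ii) We have $\alpha=2$, and near $Q$ the linearized operator has a positive definite principal part and a nonpositive coefficient of order zero.*

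*Proof.* A change of parameterization multiplies $v$ and its bound $\sigma_0$ by the same smooth positive function. It therefore suffices to treat an arbitrary continuous positive bound $\sigma_0$. The curves below are continuous in $C^{k+1}$ near $Q$. After $f_\tau-f_0$ is multiplied by a cutoff, they lie in $\mathcal F$ for small $\tau$.

(i) The function $f_0(t_1,xt_2)$ solves the equation with parameter $x^l\theta_0$. So $v_*=t_2\partial_2f_0/(l\theta_0)$ is a bounded solution of the linearized equation with $\eta=1$. Lemma 4.6 gives $\kappa>0$.

If $(\eta,v)$ is admissible, then $v-\eta v_*$ is a bounded weak solution of the equation with parameter $\theta_0$. Compose it with the contraction about the center of $Q$ with factors $(x,x^{2/l})$, where $x<1$, and then mollify. This gives a smooth solution $u$ near $Q$.

The functions $v_*$ and $\sigma_0$ are uniformly continuous. Hence $|u+\eta v_*|\le(1+\varepsilon)\sigma_0$ on $Q$, if $x$ is close to one and the mollifier is narrow. The required curve is
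$$f_\tau(t)=(f_0+\tau u)\big(t_1,(1+\tau\eta/\theta_0)^{1/l}t_2\big),\qquad\theta_\tau=\theta_0+\tau\eta.$$

(ii) We use interior regularity, the maximum principle, and unique solvability of the Dirichlet problem in Hölder spaces on smooth domains; see [11, Chapters 3 and 6]. Solvability gives a bounded solution of the linearized equation for every $\eta$, so $\kappa>0$.

Let $(\eta,v)$ be admissible, and put $g=-\eta^T\dot F_0$. Inside $Q$, the function $v$ is smooth and satisfies $\mathcal L_0v=g$. Its derivatives of order $l\le2$ are $O(\operatorname{dist}(\cdot,\partial Q)^{-l})$.

For small $x>0$, let $v_x$ be the dilate of $v$ to $Q_x=[-x,1+x]^s$. Let $d_1,\dots,d_{2s}$ be the distances to the faces of $Q_x$, and let $d_*$ be their minimum. Choose a smooth domain $\Omega$ with $Q\subset\Omega\subset Q_{x/2}$. Since $g$ and the coefficients are Lipschitz, on $\Omega$ we have
$$|\mathcal L_0v_x-g|\le Cx\,d_*^{-2}\le Cx^{1/2}d_*^{-3/2}.$$

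For large constants $\mu$ and $C$, independent of $x$, the function $W=\sum_id_i^{1/2}+C(e^{2\mu}-e^{\mu t_1})$ is positive and bounded, and satisfies $\mathcal L_0W\le-cd_*^{-3/2}$. Let $u$ solve $\mathcal L_0u=g$ in $\Omega$ with boundary values $v_x$. The maximum principle gives $|u-v_x|\le Cx^{1/2}$. So $|u|\le(1+\varepsilon)\sigma_0$ on $Q$ for small $x$.

Finally, apply the implicit function theorem in $C^{k+1,1/2}(\bar\Omega)$. It gives solutions $f_\tau$ with parameter $\theta_0+\tau\eta$ and boundary values $f_0+\tau u$. By uniqueness for the linear problem, their derivative at $\tau=0$ is $u$. $\square$

The optimal variance can be explicit. In case (ii), suppose that $p=b=1$, that $\sigma_0\equiv\sigma$, that $\dot F_0>0$, and that $\mathcal L_0$ has no term of order zero. Let $u$ solve $\mathcal L_0u=-\dot F_0$ in $Q$ with zero boundary values. Then
$$\kappa=\frac{2\sigma}{\max_Qu}.$$
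Indeed, $\eta=2\sigma/\max u$ and $v=\eta u-\sigma$ form an admissible pair. Conversely, for any admissible pair the maximum principle gives $v-\eta u\ge-\sigma$, so $\eta\max u\le2\sigma$. The formula follows from Lemma 4.6.

## 6. Discussion

For general nonlinear equations, the dependence of the root-$n$ threshold on dimension comes from the way the predictors are sampled. Under uniform random sampling, Theorem 2.2(c) rules out root-$n$ estimation for a simple semilinear equation once $s>8m+1$. Under a chosen design, $m>2\alpha$ suffices for every smooth equation with a stably identified parameter.

The methods require independent replicates at precisely chosen sites, so they apply to controlled experiments and stochastic simulators. They do not apply to observational data. Efficiency refers to the model with unknown initial and boundary conditions, and knowing these conditions can lower the variance. The posterior in Section 2.4 comes from a working likelihood and treats the pilot and the stencil correction as fixed. Polynomial dependence on $s$ is proved only for the method of Section 2.1, and finite-sample performance has not been studied.

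Some cases remain open. For integer $m$, the upper bounds apply with any smaller non-integer index above $\alpha$, but we have not determined the possible logarithmic factors at $m=2\alpha$. For scalar equations with $\alpha\le2$ and $m<\alpha+1$, we have not shown that $\epsilon_n$ is optimal over exact solutions. Finally, Theorem 2.3 gives the rate for each functional over a full Hölder ball. A corresponding classification over the solution set of each equation would have to identify which oscillations that equation permits.

## References

[1] Akhavan, A., Louati, S. and Tsybakov, A. B. (2026). Gradient-free stochastic optimization of derivatives under strong convexity. arXiv:2607.07249.

[2] Atchadé, Y. and Mukherjee, D. (2026). PDE-constrained inverse problems at the $\sqrt n$ rate via debiased physics-informed neural networks. arXiv:2609.12301.

[3] Bhaumik, P. and Ghosal, S. (2015). Bayesian two-step estimation in differential equation models. *Electron. J. Stat.* **9** 3124–3154.

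[4] Bhaumik, P., Shi, W. and Ghosal, S. (2022). Two-step Bayesian methods for generalized regression driven by partial differential equations. *Bernoulli* **28** 1625–1647.

[5] Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

[6] Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23** 11–29.

[7] Brunel, N. J.-B. (2008). Parameter estimation of ODE's via nonparametric estimators. *Electron. J. Stat.* **2** 1242–1267.

[8] Castro, R., Willett, R. and Nowak, R. (2005). Faster rates in regression via active learning. *Advances in Neural Information Processing Systems* **18**.

[9] Dattner, I. and Klaassen, C. A. J. (2015). Optimal rate of direct estimators in systems of ordinary differential equations linear in functions of the parameters. *Electron. J. Stat.* **9** 1939–1973.

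[10] Elfving, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.* **23** 255–262.

[11] Gilbarg, D. and Trudinger, N. S. (2001). *Elliptic Partial Differential Equations of Second Order*. Springer.

[12] Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* **56** 607–617.

[13] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

[14] Gugushvili, S. and Klaassen, C. A. J. (2012). $\sqrt n$-consistent parameter estimation for systems of ordinary differential equations: bypassing numerical integration via smoothing. *Bernoulli* **18** 1061–1098.

[15] Heinrich, S. (1998). Monte Carlo complexity of global solution of integral equations. *J. Complexity* **14** 151–175.

[16] Lax, P. D. (1957). Hyperbolic systems of conservation laws II. *Comm. Pure Appl. Math.* **10** 537–566.

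[17] Messenger, D. A. and Bortz, D. M. (2021). Weak SINDy for partial differential equations. *J. Comput. Phys.* **443** 110525.

[18] Polyak, B. T. and Tsybakov, A. B. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.* **26** 126–133.

[19] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

[20] Uciński, D. (2005). *Optimal Measurement Methods for Distributed Parameter System Identification*. CRC Press.

[21] van der Laan, M. J. and Rubin, D. (2006). Targeted maximum likelihood learning. *Int. J. Biostat.* **2**, Article 11.

[22] Varah, J. M. (1982). A spline least squares method for numerical parameter estimation in differential equations. *SIAM J. Sci. Statist. Comput.* **3** 28–46.

[23] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

[24] Xun, X., Cao, J., Mallick, B., Maity, A. and Carroll, R. J. (2013). Parameter estimation of partial differential equation models. *J. Amer. Statist. Assoc.* **108** 1009–1020.
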